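# Complexity of Decomposition for Reverse Convex Programs over an Arbitrary Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse convex programs of rank $m$ are considered whose constraint function is monotone with respect to a pointed convex cone $K$ with nonempty interior, and whose outcomes lie in a ball of radius $\frac12\log R$ in Hilbert's metric of $K$. The worst-case number of convex programs over the underlying convex set needed to reach relative tolerance $\varepsilon$ is shown to be $\varepsilon^{-(m-1)/2}V_K(R)$, up to a factor exponential in $m$ alone, where $V_K(R)$ is an invariant volume of that ball. For fixed $K$ and $\varepsilon$, this number is $O((\log R)^{m-1})$ exactly when $K$ is polyhedral. For every nonpolyhedral cone that is semialgebraic over the rationals, approximation within any factor is NP-hard, even over polytopes.

## 1. Introduction

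This paper deals with the problem

$$\min\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\},\tag{P}$$

where $D$ is a nonempty compact convex subset of a convex set $X\subset\mathbb R^n$ and $g$ has $m\ge2$ components. Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. Write $y\le_K z$ for $z-y\in K$. For $y,z\in\operatorname{int}K$ put

$$\rho(y,z)=\min\{\beta/\alpha\mid \alpha>0,\ \alpha z\le_K y\le_K\beta z\},\qquad \Omega_R=\{y\in\operatorname{int}K\mid\rho(y,e)\le R\}.$$

Thus $\frac12\log\rho$ is Hilbert's metric on the rays of $\operatorname{int}K$, and the convex cone $\Omega_R$ is a ball in this metric. We assume:

**(A1)** $\varphi:\operatorname{int}K\to\mathbb R$ is continuous and quasiconcave, and $y\le_K z$ implies $\varphi(y)\le\varphi(z)$.

**(A2)** $g:X\to\operatorname{int}K$ is continuous and $K$-convex, that is, $\langle t,g(\cdot)\rangle$ is convex for every $t$ in the dual cone $K^*$.

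**(A3)** $g(D)\subset\Omega_R$ for a known $R\ge2$.

By compactness, (A3) always holds for some $R$. Given $0<\varepsilon\le1$, a point $x\in D$ is an *$\varepsilon$-approximate optimal solution* if $\varphi(g(x)/(1+\varepsilon))\le1$ and $\langle c,x\rangle$ does not exceed the optimal value of (P). To *solve* (P) is to find such a point or to report correctly that (P) is infeasible.

Three cases illustrate the setting.

(1) *Multiplicative constraint.* Here $K=\mathbb R^m_+$, $e=(1,\dots,1)$, and the constraint is $\prod_i g_i(x)\le1$ with convex positive $g_i$. The number $R$ bounds the ratios $g_i(x)/g_j(x)$.

(2) *Polyhedral monotonicity.* The cone $K$ is an arbitrary solid pointed polyhedral cone; see [4, 13].

(3) *Determinant constraint.* The cone $K$ consists of the positive semidefinite $k\times k$ matrices, $e=I$, and the constraint is $\det g(x)\le1$. The number $R$ bounds the condition number of $g(x)$.

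Tuy and Nghia [21] decomposed (P) into convex programs indexed by weights $t\in K^*$, taking for $K$ the orthant or one of its faces. They studied convergence and reported experiments, but gave no bound on the number of subproblems. Their work leaves open how many subproblems are needed, and whether polyhedrality of $K$ is essential.

For the orthant and fixed $m$, the approximation schemes of [7, 10, 15, 17] use logarithmic grids with a number of points of order $(\log R/\varepsilon)^{m-1}$ or $(\log R/\varepsilon)^m$. Combining such a grid with Dudley's theorem [8] reduces this to $(\log R/\sqrt\varepsilon)^{m-1}$, an order we do not claim as new. The same square root appears in cutting plane methods with absolute tolerance [11, 19]. Naszódi, Nazarov and Ryabogin [16] and Arya, da Fonseca and Mount [1] approximated bounded convex bodies with this exponent and a constant that is singly exponential in the dimension. From them we borrow the idea of pairing caps with dual caps through a volume product inequality.

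Our aim is to settle both questions for every solid cone. Let

$$\chi(y)=\int_{K^*}\exp(-\langle t,y\rangle)\,dt$$

be the characteristic function of $K$ [24]. For a Borel cone $Q\subset\operatorname{int}K$ define

$$V(Q)=\int_{Q\cap\{1\le\ell<2\}}\chi(y)\,dy,\qquad V_K(R)=V(\Omega_R).\tag{1.1}$$

Here $\ell$ is any positive continuous function that is homogeneous of degree one. Its choice is immaterial, since $\chi$ is homogeneous of degree $-m$. Up to normalization, $V$ is the Holmes–Thompson volume of Funk geometry [9]. The relation of such volumes to the approximation of $K$ itself by polyhedra is studied in [23].

Let $N(K,R,\varepsilon)$ be the worst-case number of convex programs over $D$ needed to solve (P), as defined in Sec. 2. Our main result is

$$\Gamma^{-m}\,\frac{V_K(R)}{\varepsilon^{(m-1)/2}}\ \le\ N(K,R,\varepsilon)\ \le\ \Gamma^{m}\,\frac{V_K(R)}{\varepsilon^{(m-1)/2}}\tag{1.2}$$

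for all $m\ge2$, $K$, $R\ge2$ and $0<\varepsilon\le1$. Throughout, $\Gamma$ denotes an absolute constant that may change from line to line. The upper bound is attained by a deterministic method that uses only weighted sums of the $g_i$. The lower bound holds for randomized methods that may minimize arbitrary convex functions over $D$.

Two restrictions should be kept in mind. Computations that do not involve $D$ are not counted in (1.2). Cones with empty interior, which [21] also admits, are not covered.

In Sec. 2 we reduce (P) to a covering problem in $\mathbb R^m$. Sec. 3 contains the volume estimates. The algorithm and the upper bound are given in Sec. 4, and the lower bound in Sec. 5. In Sec. 6 we evaluate (1.2) and show that polyhedral cones are exactly those with growth $O((\log R)^{m-1})$. We also prove that approximation is NP-hard for every nonpolyhedral cone that is semialgebraic over $\mathbb Q$.

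## 2. Basic Subproblem and Reduction to a Covering Problem

The set $C=\{y\in\operatorname{int}K\mid\varphi(y)>1\}$ is open and convex, and $C+K\subset C$. If $C$ is empty, (P) is a convex program. If $C=\operatorname{int}K$, it is infeasible. In all other cases

$$\psi(y)=\sup\{s>0\mid y/s\in C\}$$

is finite and positive on $\operatorname{int}K$. Indeed, large multiples of $y$ dominate a point of $C$, while small multiples are dominated by a point of $\operatorname{int}K\setminus C$.

The function $\psi$ is homogeneous. Convexity of $C$ makes it superadditive, hence concave, and $C=\{\psi>1\}$. The constraint of (P) therefore reads $\psi(g(x))\le1$, and its relaxation reads $\psi(g(x))\le1+\varepsilon$.

A supergradient $t\in\partial\psi(y)$ satisfies $\langle t,y\rangle=\psi(y)$ and $\langle t,\cdot\rangle\ge\psi$. In particular $t\in K^*$, so by (A2) the following program is convex:

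$$\min\{\langle c,x\rangle\mid x\in D,\ \langle t,g(x)\rangle\le1+\varepsilon\}.\tag{SP$_t$}$$

**Theorem 1.** *Let $T$ be a finite set of supergradients of $\psi$ such that*

$$\min_{t\in T}\langle t,y\rangle\le(1+\varepsilon)\psi(y)\quad\text{for all }y\in\Omega_R.\tag{2.1}$$

*If all the programs* (SP$_t$), *$t\in T$, are infeasible, then so is* (P). *Otherwise the best of their optimal solutions is $\varepsilon$-approximate optimal.*

*Proof.* Every feasible point of (SP$_t$) satisfies $\psi(g(x))\le1+\varepsilon$. By (2.1) and (A3), every feasible point of (P) is feasible for some (SP$_t$). ■

To compare this strategy with others, we use the following model. An algorithm knows all the data except $D$. In one *call* it submits a convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is lower semicontinuous on $X$. It receives a minimizer of $f$ over $D$, or is told that $f=+\infty$ on $D$. Solving (SP$_t$) is one call, and so is projecting a point onto $D$.

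We define $N(K,R,\varepsilon)$ as the least $N$ for which some randomized algorithm, making at most $N$ calls, solves every instance satisfying (A1)–(A3) with probability at least $2/3$. It must do so however ties between minimizers are broken.

## 3. Volume Estimates

Write $|S|$ for volume, $S^\circ$ for the polar, and $\omega_d$ for the volume of the Euclidean unit ball in $\mathbb R^d$. Then $\pi^d\le d!\,\omega_d^2\le(2\pi)^d$. We use four classical inequalities.

- *Santaló* [20]: $|B||B^\circ|\le\omega_d^2$ for every convex body $B=-B$.
- *Bourgain–Milman* [3]: $|S||S^\circ|\ge\Gamma^{-d}\omega_d^2$ for every convex body with $0\in\operatorname{int}S$.
- *Rogers–Shephard* [20]: $|S-S|\le4^d|S|$ for every convex body.
- *Entropy power* [6]: the sum of $s$ independent copies of a random vector $Y\in\mathbb R^m$ with a density and finite variance has differential entropy at least $h(Y)+\frac m2\log s$.

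The function $\chi$ is continuous, log-convex and nonincreasing for $\le_K$. Let $\lambda^-(y)$ be the largest $\alpha$ with $\alpha e\le_K y$, and $\lambda^+(y)$ the smallest $\beta$ with $y\le_K\beta e$. Write $[y,z]=\{w\mid y\le_K w\le_K z\}$.

**Proposition 1.** *For $R\ge2$, the cone $\Omega_R$ is covered by at most $\Gamma^mV_K(R)$ sets of the form $\{y\mid\rho(y,z)\le2\}$.*

*Proof.* For $z\in\operatorname{int}K$ let $S=\{t\in K^*\mid\langle t,z\rangle\le1\}$, so that $\chi(z)=m!\,|S|$. The polar of $[-z,z]$ is $\operatorname{conv}(S\cup-S)\subset S-S$. The inequalities of Bourgain–Milman and Rogers–Shephard give

$$\chi(z)\,|[-z,z]|\ge\Gamma^{-m}.$$

The cone $U(z)=\{y\mid\rho(y,z)\le\sqrt2\}$ contains $[z,\sqrt2z]$, and $\chi\ge2^{-m/2}\chi(z)$ on this interval. Taking $\ell(y)=\min\{\beta\mid y\le_K\beta z\}$ in (1.1), we obtain $V(U(z))\ge\Gamma^{-m}$.

If $z_1,\dots,z_M\in\Omega_R$ satisfy $\rho(z_i,z_j)>2$ for $i\ne j$, the cones $U(z_i)$ are disjoint subsets of $\Omega_{2R}$. Hence $M\le\Gamma^mV_K(2R)$, and a maximal family of this kind gives a covering.

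It remains to compare $V_K(2R)$ with $V_K(R)$. Let $y\in\Omega_{2R}$ with $1\le\lambda^+(y)<2$, and put $y'=y+(2/R)e$. Then

$$R\lambda^-(y')\ge\tfrac12\lambda^+(y)+2\ge\lambda^+(y'),\qquad 1\le\lambda^+(y')<4,\qquad y'\le_K5y.$$

Thus $y'\in\Omega_R$ and $\chi(y)\le5^m\chi(y')$. Integrating gives $V_K(2R)\le2\cdot5^mV_K(R)$. ■

**Proposition 2.** *Let $F$ be continuous and convex on a convex body $U\subset\mathbb R^d$, and let $\delta>0$. Suppose that $x^1,\dots,x^N\in U$ and affine functions $a_k\le F$ satisfy*

$$a_k(x^k)=F(x^k),\qquad a_j(x^k)\le F(x^k)-\delta\quad(j<k).$$

*Then the sets $S_k=\{x\in U\mid F(x)\le a_k(x)+\delta\}$ satisfy $\sum_k|S_k|\le2\cdot4^d|U|$.*

*Proof.* Put $G_k=\max\{F,a_1+\delta,\dots,a_k+\delta\}$, so that $F=G_0\le G_1\le\dots\le F+\delta$. The function $a_k+\delta-G_{k-1}$ is concave. It equals $\delta$ at $x^k$ and is at least $-\delta$ on $S_k$. It is therefore at least $\delta/2$ on $\frac34x^k+\frac14S_k$. Consequently

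$$\int_U(G_k-G_{k-1})\ge\frac\delta2\,4^{-d}|S_k|.$$

The left sides sum to at most $\delta|U|$. ■

**Proposition 3.** *Let $B=-B$ be a convex body in $\mathbb R^d$ and $0<\delta\le1$. Let $x^1,\dots,x^N\in B$, and let $a_1,\dots,a_N$ be affine functions with gradients $p^k\in B^\circ$. Suppose that $a_k(x^k)-a_j(x^k)$ is nonnegative for all $j,k$ and at least $\delta$ for $j<k$. Then $N\le(\Gamma/\delta)^{d/2}$.*

*Proof.* Let $F=\max_ja_j$ on $2B$, and set

$$F^*(p)=\max_{x\in2B}\{\langle p,x\rangle-F(x)\},\qquad b_k(p)=\langle p,x^k\rangle-F(x^k).$$

Then $b_k\le F^*$, with equality at $p^k$, and

$$F^*(p^j)-b_k(p^j)=F(x^k)-a_j(x^k)\ge\delta\quad(j<k).\tag{3.1}$$

Define

$$S_k=\{x\in2B\mid F(x)\le a_k(x)+\delta\},\qquad T_k=\{p\mid F^*(p)\le b_k(p)+\delta\}.$$

For $p\in T_k$ and $u\in B$ we have $\langle p,u\rangle\le F(x^k+u)-F(x^k)+\delta\le2$. Hence $T_k\subset2B^\circ$. Apply Proposition 2 to $F$, and, by (3.1), to $F^*$ with the indices reversed. This yields

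$$\sum_k|S_k|\le2\cdot8^d|B|,\qquad\sum_k|T_k|\le2\cdot8^d|B^\circ|.\tag{3.2}$$

We claim that $p^k+q\in T_k$ for every $q\in\delta(S_k-x^k)^\circ$. For $x\in2B$ put $r=F(x)-a_k(x)\ge0$. We must show that $\langle q,x-x^k\rangle\le r+\delta$. This is clear if $r\le\delta$, for then $x\in S_k$. If $r>\delta$, convexity gives $x^k+(\delta/r)(x-x^k)\in S_k$, whence $\langle q,x-x^k\rangle\le r$.

Since $x^k\in\operatorname{int}S_k$, the claim and the Bourgain–Milman inequality give $|S_k||T_k|\ge(\delta/\Gamma)^d\omega_d^2$. By the Cauchy–Schwarz inequality, (3.2) and Santaló's inequality,

$$N(\delta/\Gamma)^{d/2}\omega_d\le\sum_k\sqrt{|S_k||T_k|}\le2\cdot8^d\omega_d.\qquad■$$

For the lower bound we need a constraint that is strongly curved throughout the cone. Put

$$\varphi_K=\chi^{-1/m}.$$

This function is positive, homogeneous of degree one and nondecreasing for $\le_K$. The set $\{\varphi_K\ge1\}=\{\chi\le1\}$ is convex, so $\varphi_K$ is concave. For the orthant it is the geometric mean, and for the semidefinite cone it is a multiple of $\det^{1/k}$.

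The next estimate says that each weight approximates $\varphi_K$ only on a small set. Its proof bounds a sublevel set of a logarithmic Laplace transform; related bounds are in [12].

**Proposition 4.** *If $\langle t,\cdot\rangle\ge\varphi_K$ on $\operatorname{int}K$ and $0<\delta\le2$, then*

$$V\big(\{y\in\Omega_R\mid\langle t,y\rangle\le(1+\delta)\varphi_K(y)\}\big)\le\Gamma^m\delta^{(m-1)/2}.\tag{3.7}$$

*Proof.* The cone in question is generated by the compact convex set

$$Q=\{y\in\Omega_R\mid\langle t,y\rangle=1,\ \varphi_K(y)\ge1/(1+\delta)\}.$$

On $Q$ we have $1\le\chi\le(1+\delta)^m$. Hence the left side of (3.7) is at most $3^m|Q|/\|t\|$, where $|Q|$ denotes $(m-1)$-dimensional volume. We may assume $|Q|>0$.

The average over $z\in Q$ of $|(Q-z)\cap(z-Q)|$ equals $2^{1-m}|Q|$. Choose $z$ so that $A_0=(Q-z)\cap(z-Q)$ has at least this volume. The symmetric convex body

$$A=\tfrac12\big(A_0+\{\theta z\mid|\theta|\le\sqrt\delta/2\}\big)\subset\mathbb R^m$$

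satisfies

$$|A|=2^{-m}\sqrt\delta\,|A_0|/\|t\|\ge4^{-m}\sqrt\delta\,|Q|/\|t\|.$$

It therefore suffices to prove $|A|\le\Gamma^m\delta^{m/2}$.

Let $\xi,\xi'$ be independent, with density $\exp(-\langle\cdot,z\rangle)/\chi(z)$ on $K^*$, and put $Y=\xi-\xi'$. Then

$$h(Y)\ge h(\xi)=\log\chi(z)+m\ge0.$$

Whenever $z\pm w\in\operatorname{int}K$,

$$\Lambda(w):=\log\mathbb E\exp\langle Y,w\rangle=\log\chi(z+w)+\log\chi(z-w)-2\log\chi(z).$$

On $A_0$ we have $\Lambda\le2m\log(1+\delta)\le2m\delta$. For $\theta^2\le\delta/4$ we have $\Lambda(\theta z)=-m\log(1-\theta^2)\le2m\delta$. Since $\Lambda$ is convex, $\Lambda\le2m\delta$ on $A$.

Let $Z$ be the sum of $s=\lceil1/\delta\rceil$ independent copies of $Y$. As $s\delta\le3$, we have $\mathbb E\exp\langle Z,w\rangle\le\exp(6m)$ for $w\in A$. The entropy power inequality gives

$$h(Z)\ge\tfrac m2\log(1/\delta).\tag{3.8}$$

To bound $h(Z)$ from above, let $\sigma(y)=\max_{w\in A}\langle y,w\rangle$, attained at $w^*$. On the subset $\frac34w^*+\frac14A$ of $A$ we have $\langle y,w\rangle\ge\sigma(y)/2$. Therefore

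$$\exp(\sigma(y)/2)\le\frac{4^m}{|A|}\int_A\exp\langle y,w\rangle\,dw.$$

Put $y=Z$, take expectations, and apply Jensen's inequality. This gives $\mathbb E\,\sigma(Z)/2\le8m$. Nonnegativity of the relative entropy of $Z$ with respect to the density proportional to $\exp(-\sigma/2)$ now yields

$$h(Z)\le8m+\log\int\exp(-\sigma/2)=8m+\log\big(2^mm!\,|A^\circ|\big)\le8m+\log\frac{(4\pi)^m}{|A|}.$$

The last step is Santaló's inequality. Comparison with (3.8) proves $|A|\le\Gamma^m\delta^{m/2}$. ■

## 4. Algorithm and Complexity

Theorem 1 suggests adding weights one at a time until (2.1) holds.

**Algorithm**

*Step 0.* Set $y^1=e/\psi(e)$ and $k=1$.

*Step 1.* Take $t^k\in\partial\psi(y^k)$ and solve (SP$_{t^k}$). Retain the best solution found so far.

*Step 2.* If (2.1) holds for $T=\{t^1,\dots,t^k\}$, stop. Return the retained solution, or report infeasibility if there is none.

*Step 3.* Otherwise choose any $y^{k+1}\in\Omega_R$ with $\psi(y^{k+1})=1$ and $\langle t^j,y^{k+1}\rangle>1+\varepsilon$ for all $j\le k$. Increase $k$ by one and go to Step 1.

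*Remark 1.* Steps 2 and 3 take place in $\mathbb R^m$. They amount to testing whether $\psi\ge1$ on $\{y\in\Omega_R\mid\langle t^j,y\rangle\ge1+\varepsilon,\ j\le k\}$. For polyhedral $K$ this requires only an inspection of vertices. The weights do not depend on $D$, so all the subproblems can be solved in parallel.

Call a sequence of pairs $(y^k,t^k)\in\Omega_R\times K^*$ *$\varepsilon$-separated* if

$$\langle t^k,y^k\rangle=1,\qquad\langle t^j,y^k\rangle\ge1\ \text{ for all }j,k,\qquad\langle t^j,y^k\rangle\ge1+\varepsilon\ \text{ for }j<k.$$

**Theorem 2.** *For $R\ge2$ and $0<\varepsilon\le1$, an $\varepsilon$-separated sequence has at most $\Gamma^m\varepsilon^{-(m-1)/2}V_K(R)$ terms. Under* (A1)–(A3), *the Algorithm solves* (P) *with at most this many convex programs over $D$.*

*Proof.* The Algorithm generates an $\varepsilon$-separated sequence, so the second assertion follows from the first and Theorem 1.

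For the first assertion we may assume that the sequence is finite. By Proposition 1, it suffices to show that for each $z\in\operatorname{int}K$ at most $(\Gamma/\varepsilon)^{(m-1)/2}$ indices satisfy $\rho(y^k,z)\le2$. Discard all other indices.

Choose $\tau\in K^*$ with $\langle\tau,z\rangle=1$. Let $B=\tau^\perp\cap[-z,z]$, a symmetric convex body in $\tau^\perp$. Write

$$\hat y^k=y^k/\langle\tau,y^k\rangle=z+x^k.$$

From $\alpha z\le_K\hat y^k\le_K2\alpha z$ we get $\alpha\le1\le2\alpha$. Hence $z/2\le_K\hat y^k\le_K2z$, and $x^k\in B$.

Let $\psi_0=\min_j\langle t^j,\cdot\rangle$ and $\mu=\psi_0(z)>0$. Then

$$\mu/2\le\psi_0(\hat y^k)=\langle t^k,\hat y^k\rangle\le2\mu,\qquad\langle t^k,z\rangle\le2\langle t^k,\hat y^k\rangle\le4\mu.$$

For $x\in B$ we have $|\langle t^k,x\rangle|\le\langle t^k,z\rangle$. So the affine functions

$$a_k(x)=-\langle t^k,z+x\rangle/(4\mu)$$

on $\tau^\perp$ have gradients in $B^\circ$. Moreover,

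$$a_k(x^k)-a_j(x^k)=\frac{\psi_0(\hat y^k)}{4\mu}\big(\langle t^j,y^k\rangle-1\big).$$

This is always nonnegative, and it is at least $\varepsilon/8$ for $j<k$. Proposition 3 with $d=m-1$ completes the proof. ■

*Remark 2.* Theorem 2 also applies to polyhedral annexation [21] with a relative tolerance. Fix a level $\gamma$ and let $E=\{g(x)\mid x\in D,\ \langle c,x\rangle\le\gamma\}$. Start with $P_0=\emptyset$.

At step $k$, choose a nonzero $t^k\in K^*$ whose minimum over $E$, attained at $y^k$, is smaller than its infimum over $P_{k-1}$. If there is none, then $E\subset P_{k-1}\subset C$. If $\psi(y^k)\le1+\varepsilon$, an approximately feasible point has been found. Otherwise put

$$P_k=\operatorname{conv}\{y^j/(1+\varepsilon)\mid j\le k\}+K.$$

Once each $t^k$ is rescaled and the order is reversed, the pairs $(y^k,t^k)$ are $\varepsilon$-separated. The number of annexed points thus obeys the bound of Theorem 2, without any knowledge of $R$. This does not bound the work spent on finding the $t^k$.

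## 5. Optimality of the Bound

We now show that neither adaptivity, nor randomization, nor more general convex subproblems can improve Theorem 2 by more than a factor $\Gamma^m$.

**Theorem 3.** *For all $m\ge2$, $K$, $R\ge2$ and $0<\varepsilon\le1$,*

$$N(K,R,\varepsilon)\ge\Gamma^{-m}\varepsilon^{-(m-1)/2}V_K(R).$$

*The bound holds already for the instances with $n=m$, $c=0$, $g(x)=x$ and $\varphi=\varphi_K$.*

*Proof.* Put

$$\Sigma=\{z\in\Omega_R\mid\varphi_K(z)=1\},\qquad H=\operatorname{conv}(\Sigma\cup3\Sigma),\qquad C'=\{\varphi_K\ge1+2\varepsilon\}.$$

Define $D_0=H\cap C'$, and $D_z=\operatorname{conv}(D_0\cup\{z\})$ for $z\in\Sigma$. These are nonempty compact convex subsets of $\Omega_R$. The instance with $D=D_z$ is feasible, and each of its $\varepsilon$-approximate solutions lies in $D_z\setminus D_0$.

Draw $z\in\Sigma$ so that its ray has distribution $V/V_K(R)$. We claim that every convex set $S$ disjoint from $D_0$ satisfies

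$$\Pr\{S\cap D_z\ne\emptyset\}\le\eta:=\Gamma^m\varepsilon^{(m-1)/2}/V_K(R).\tag{5.1}$$

We may assume that $S\cap H$ is nonempty. It is disjoint from $C'$, so there are $t\ne0$ and $b$ with $\langle t,\cdot\rangle\le b$ on $S\cap H$ and $\langle t,\cdot\rangle\ge b$ on $C'$. Since $C'+K\subset C'$, we have $t\in K^*$, and hence $b>0$. Normalize $b=1+2\varepsilon$. By homogeneity, $\langle t,\cdot\rangle\ge\varphi_K$.

A point of $S\cap D_z$ has the form $(1-\theta)y+\theta z$ with $y\in D_0$ and $\theta>0$. Its existence forces

$$\langle t,z\rangle\le b=(1+2\varepsilon)\varphi_K(z).$$

Proposition 4 with $\delta=2\varepsilon$ now gives (5.1).

Fix a rule for answering calls on $D_0$. On $D_z$, give the same answer whenever it is valid. Fix the random choices of an algorithm that makes at most $N$ calls, and let $f_1,f_2,\dots$ be its calls on $D_0$. The answer to $f_i$ is invalid for $D_z$ only if $D_z$ meets

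$$S_i=\{x\mid f_i(x)<\min\nolimits_{D_0}f_i\}.$$

This set is convex and disjoint from $D_0$.

If $D_z$ meets none of the $S_i$, the algorithm produces the same output as on $D_0$. That output can be correct for $D_z$ only if it is a point $\bar x\notin D_0$ and $D_z$ meets $\{\bar x\}$. By (5.1), the probability of success is at most $(N+1)\eta$. Averaging over the random choices gives $(N+1)\eta\ge2/3$.

Finally, $N\ge1$, since an algorithm without calls cannot succeed with probability $2/3$ on each of two distinct feasible singletons. Hence $N\ge1/(3\eta)$. ■

Theorems 2 and 3 together prove (1.2).

## 6. Polyhedral and Nonpolyhedral Cones

For the orthant, $\chi(y)=1/\prod_iy_i$. Passing to logarithmic coordinates gives

$$V_K(R)=m\log2\,(\log R)^{m-1}.\tag{6.1}$$

By (1.2), the complexity lies between $(\log R/(\Gamma\sqrt\varepsilon))^{m-1}$ and $(\Gamma\log R/\sqrt\varepsilon)^{m-1}$, uniformly in $m$. The lower bound is attained by the multiplicative constraint itself.

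For the Lorentz cone, with $e$ on its axis, $V_K(R)$ is a constant multiple of

$$\int_0^{(R-1)/(R+1)}r^{m-2}(1-r^2)^{-m/2}\,dr.$$

For the semidefinite cone, $\chi$ is a multiple of $\det^{-(k+1)/2}$. Let $d_1,\dots,d_{k-1}\ge0$ be the gaps between the logarithms of consecutive eigenvalues. Then $V_K(R)$ is a constant multiple of

$$\int_{\sum d_i\le\log R}\ \prod_{i<j}\sinh\frac{d_i+\dots+d_{j-1}}2\ dd_1\cdots dd_{k-1}.$$

The integrand is at most $\exp\big(\frac12\sum_i i(k-i)d_i\big)$, and it is of this order when all $d_i\ge1$. The coefficient $i(k-i)$ attains its maximum $\lfloor k^2/4\rfloor$ at one index for even $k$, and at two indices for odd $k$. We obtain Table 1, where the constants depend on $m$.

**Table 1**

| Cone | Order of $\varepsilon^{(m-1)/2}N(K,R,\varepsilon)$ |
|---|---|
| Orthant | $(\log R)^{m-1}$ |
| Lorentz cone, $m\ge3$ | $R^{(m-2)/2}$ |
| Semidefinite, $k$ even | $R^{k^2/8}$ |
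| Semidefinite, $k\ge3$ odd | $R^{(k^2-1)/8}\log R$ |

The contrast between the first row and the others is a general phenomenon.

**Theorem 4.** *Fix $K$, $e$ and $\varepsilon$. Then $N(K,R,\varepsilon)=O((\log R)^{m-1})$ as $R\to\infty$ if and only if $K$ is polyhedral. If $K^*$ is triangulated into $\nu$ simplicial cones, then*

$$N(K,R,\varepsilon)\le\nu\,(\Gamma\log R/\sqrt\varepsilon)^{m-1}.$$

*Proof.* A simplicial cone with generators $t_1,\dots,t_m$, normalized by $\langle t_i,e\rangle=1$, contributes

$$|\det(t_1,\dots,t_m)|\Big/\prod_i\langle t_i,y\rangle$$

to $\chi(y)$. The linear map $y\mapsto(\langle t_i,y\rangle)_i$ transforms this density into that of the orthant, and it sends $\Omega_R$ into the corresponding ball of the orthant. Hence $V_K(R)$ is at most $\nu$ times (6.1), and Theorem 2 gives the stated bound.

For the converse we use two facts about the Hilbert geometry of a convex body of dimension $d$. Balls of a fixed radius have uniformly bounded Busemann volume [5]. If the ball of radius $r$ about a fixed point has volume $O(r^d)$ as $r\to\infty$, then the body is a polytope [22].

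Suppose $N=O((\log R)^{m-1})$. By Theorem 3 and Proposition 1, the ball of radius $r$ about the ray of $e$ is covered by $O(r^{m-1})$ balls of radius $\frac12\log2$. The two facts show that a base of $K$ is a polytope. ■

For algebraically defined cones the gap is much wider, and it persists for explicitly given linear programs. The reduction below uses a quadratic encoding in the manner of Pardalos and Vavasis [18] and Matsui [14].

**Theorem 5.** *Let $K$ be a fixed nonpolyhedral cone that is semialgebraic over $\mathbb Q$, and let $e$ be rational.*

(i) *There is $\gamma>0$ such that $N(K,R,\varepsilon)\ge\gamma\sqrt R\,\varepsilon^{-(m-1)/2}$ for all $R\ge2$ and $0<\varepsilon\le1$.*

(ii) *Let $\varphi=\lambda^-$, which satisfies* (A1). *Given a rational polytope $D$, a rational affine map $g$ with $g(D)\subset\operatorname{int}K$, and an integer $M\ge2$ in binary, it is NP-hard to distinguish between*

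$$\min_D\varphi(g(x))\le1\qquad\text{and}\qquad\min_D\varphi(g(x))>M.$$

*Proof.* The function $\lambda=\lambda^-$ is finite, concave, homogeneous and semialgebraic on $\mathbb R^m$. It satisfies $\lambda(y+re)=\lambda(y)+r$ and $K=\{\lambda\ge0\}$.

There are finitely many connected open sets, with dense union, on which $\lambda$ is analytic [2]. If its Hessian vanished on all of them, $\lambda$ would be a minimum of finitely many affine functions, and $K$ would be polyhedral. Hence there are rational $p,q$ such that $\lambda$ is analytic near $p$ and

$$\lambda(p+sq)=\lambda_0+\lambda_1s-\kappa s^2+O(|s|^3),\qquad\kappa>0.\tag{6.2}$$

The numbers $\lambda_0,\lambda_1,\kappa$ are definable over $\mathbb Q$, hence algebraic. They can therefore be computed to $L$ bits in time polynomial in $L$.

(i) Let $s$ range over a small fixed interval on which the second derivative of $\lambda(p+sq)$ is at most $-\kappa$. For $0<r\le1$ put

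$$y(s)=p+sq+(r-\lambda(p+sq))e.$$

Then $\lambda(y(s))=r$, and $\lambda^+(y(s))$ is bounded by a constant $b$. For large $R$ take $r=b/R$, so that $y(s)\in\Omega_R$.

Suppose that $y=y(s)$ and $y'=y(s')$ lie in one set of the covering in Proposition 1. Then $\alpha y\le_K y'\le_K4\alpha y$ for some $\alpha$. Comparing the values of $\lambda$ gives $\alpha\le1$. It follows that

$$2r+\kappa(s-s')^2/4\le\lambda(y+y')\le\lambda(5y)=5r.$$

Thus $|s-s'|=O(R^{-1/2})$, and the covering has at least a constant times $\sqrt R$ members. Proposition 1 and Theorem 3 give (i) for large $R$. For bounded $R$, use $V_K(R)\ge V_K(2)>0$.

(ii) Take a subset sum instance with positive integers $\alpha_1,\dots,\alpha_l$ and integer target $0\le\beta\le\sum_i\alpha_i$. Let $D$ consist of the pairs $(x,w)$ with

$$x\in[0,1]^l,\qquad\sum_i\alpha_ix_i=\beta,\qquad\max\{0,x_i+x_j-1\}\le w_{ij}\le1\quad(j<i).$$

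Define the linear forms

$$u=\sum_i9^ix_i,\qquad v=\sum_i81^ix_i+2\sum_{j<i}9^{i+j}w_{ij}.$$

Both lie between $0$ and $W=81^{l+1}$ on $D$. With $r_i=\min\{x_i,1-x_i\}$, we have $x_i(1-x_i)\ge r_i/2$ and $w_{ij}-x_ix_j\ge-r_i$. Since $2\sum_{j<i}9^{i+j}\le81^i/4$,

$$v-u^2\ge\tfrac14\sum_i81^ir_i\ge0.$$

If the instance has a solution, then $v-u^2$ vanishes somewhere on $D$. If it has none, rounding $x$ shows that $\sum_i\alpha_ir_i\ge1$. In that case $v-u^2\ge\eta:=1/(4\max_i\alpha_i)$ throughout $D$.

Set $\theta=\eta/(4M)$ and $\delta=2^{-L}$. Let $\lambda_0',\lambda_1',\kappa'$ be rational approximations of the coefficients in (6.2), with error at most $\delta^3$. The affine map

$$y=p+\delta uq+\big(\kappa'\delta^2(v+\theta)-\lambda_0'-\lambda_1'\delta u\big)e$$

satisfies, on $D$ and for $\delta W$ small enough,

$$\lambda(y)=\kappa\delta^2(v-u^2+\theta)+O(\delta^3W^3).$$

A value of $L$ polynomial in the input length makes the error at most $\kappa\delta^2\theta/4$ and ensures $|\kappa'-\kappa|\le\kappa/4$. Put $g=y/(2\kappa'\delta^2\theta)$.

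Then $\lambda(g)>0$ on $D$, so $g(D)\subset\operatorname{int}K$. If the subset sum instance has a solution, then $\min_D\lambda(g)\le5/6$. Otherwise $\min_D\lambda(g)\ge8M/5$. ■

*Remark 3.* For a fixed rational polyhedral cone $K=\{y\mid Ay\ge0\}$, the grid method of [17] gives the opposite conclusion. Let $D$ be a rational polytope and $g$ a rational affine map, and suppose that $\varphi(y)\le1$ can be tested in polynomial time. For each vector $b$ of a multiplicative $(1+\varepsilon)$-grid, minimize $\langle c,x\rangle$ over $D$ subject to $Ag(x)\le b$. Keep the best solution that passes the test $\varphi(g(x)/(1+\varepsilon))\le1$.

If $x^*$ is optimal, some grid point satisfies $Ag(x^*)\le b\le(1+\varepsilon)Ag(x^*)$, and the solution found for it passes the test. The method is polynomial in the input length and $1/\varepsilon$. By Theorem 5, unless P = NP, no nonpolyhedral cone that is semialgebraic over $\mathbb Q$ admits such a scheme.

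## References

1. S. Arya, G. D. da Fonseca, and D. M. Mount, Economical convex coverings and applications, *SIAM J. Comput.* **53** (2024).
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. J. Bourgain and V. D. Milman, New volume ratio properties for convex symmetric bodies in $\mathbb R^n$, *Invent. Math.* **88** (1987) 319–340.
4. D. Ciripoi, A. Löhne, and B. Weißing, A vector linear programming approach for certain global optimization problems, arXiv:1705.02297.
5. B. Colbois and C. Vernicos, Les géométries de Hilbert sont à géométrie locale bornée, *Ann. Inst. Fourier* **57** (2007) 1359–1375.
6. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, second edition, Wiley, 2006.
7. I. Diakonikolas and M. Yannakakis, Succinct approximate convex Pareto curves, *Proc. SODA*, 2008, 74–83.
8. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974) 227–236.
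9. D. Faifman, A Funk perspective on volume, billiards and Mahler's conjecture, *J. Differential Geom.* **127** (2024).
10. V. Goyal and R. Ravi, An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set, *Oper. Res. Lett.* **41** (2013) 191–196.
11. G. K. Kamenev, A class of adaptive algorithms for approximating convex bodies by polyhedra, *Comput. Math. Math. Phys.* **32** (1992) 114–127.
12. B. Klartag and E. Milman, Centroid bodies and the logarithmic Laplace transform: a unified approach, *J. Funct. Anal.* **262** (2012) 10–34.
13. H. Konno, P. T. Thach, and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, 1997.
14. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* **9** (1996) 113–119.
15. S. Mittal and A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* **141** (2013) 103–120.
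16. M. Naszódi, F. Nazarov, and D. Ryabogin, Fine approximation of convex bodies by polytopes, *Amer. J. Math.* **142** (2020) 809–820.
17. C. H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, *Proc. FOCS*, 2000, 86–92.
18. P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* **1** (1991) 15–22.
19. F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
20. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.
21. H. Tuy and N. D. Nghia, Decomposition algorithm for reverse convex programs, *Vietnam J. Math.* **28** (2000) 43–55.
22. C. Vernicos, Asymptotic volume in Hilbert geometries, *Indiana Univ. Math. J.* **62** (2013) 1431–1441.
23. C. Vernicos and C. Walsh, Flag-approximability of convex bodies and volume growth of Hilbert geometries, *Ann. Sci. Éc. Norm. Supér.* **54** (2021).
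24. E. B. Vinberg, The theory of convex homogeneous cones, *Trans. Moscow Math. Soc.* **12** (1963) 340–403.
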